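# LINEAR CONVERGENCE OF GAUSSIAN VARIATIONAL INFERENCE WITHOUT STRONG LOG-CONCAVITY, AND ITS SHARP CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that Gaussian variational inference converges linearly for every log-concave target that obeys a mild growth condition. The potential need not be strongly convex or differentiable. The adaptive method BWAdaGVI attains such a rate unchanged, and without the eigenvalue assumption in its $\mathcal O(1/k)$ guarantee. We also determine the worst-case Bures–Wasserstein condition number. If $\sigma^2$ is the largest variance of the optimal Gaussian, it is of order $(\beta\sigma^2)^2$ for $\beta$-smooth potentials and $(G\sigma)^3$ for $G$-Lipschitz potentials. For isotropic targets on $\mathbb R^n$ with Lipschitz potentials, it is $n^{9/2}$ up to logarithms.

## 1 INTRODUCTION

Gaussian variational inference (GVI) approximates a target $\pi\propto e^{-V}$ on $\mathbb R^n$ by the solution $\mu_\star$ of

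$$\min_{\mu\in \mathrm{BW}(\mathbb R^n)}\ \mathcal F(\mu):=\mathbb E_\mu V+\mathbb E_\mu\log\mu .$$

Here $\mathrm{BW}(\mathbb R^n)$ is the space of non-singular Gaussians with the Wasserstein distance $W_2$. If $V$ is convex, then $\mathcal F$ is geodesically convex, and a standard method is Riemannian gradient descent. The available guarantees are of two kinds (Lambert et al., 2022; Diao et al., 2023):

(i) *linear* rates, which require a strongly convex $V$;

(ii) *sublinear* rates, which hold when $V$ is convex.

Park et al. (2026) extended (ii) to potentials that are not globally smooth, such as Poisson regression with a flat prior. They observed that $\mathcal F$ is locally smooth even when $V$ is not differentiable. Their adaptive method, BWAdaGVI, converges at rate $\mathcal O(1/k)$ provided that the covariance eigenvalues of its iterates stay away from zero.

Their observation suggests a question. *The objective $\mathcal F$ is smoother than $V$. Is it also more convex, and by how much?*

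The entropy supplies curvature in the covariance, but it does not depend on the mean. However, when the covariance $\Sigma$ is optimal for the current mean, we have $\mathbb E_\mu\nabla^2V=\Sigma^{-1}$, so there is curvature in the mean too. These curvatures can nearly cancel when the mean and covariance move together. We show that local smoothness limits the cancellation, and we find how severe it can be.

### 1.1 Contributions

- We prove a global growth inequality for $\mathcal F$ with explicit constants (Theorem 3.3). The constants are dimension-free for smooth potentials, Lipschitz potentials and Poisson regression.
- We prove that the covariances of BWAdaGVI never degenerate and that its last iterate converges linearly (Theorem 4.1). For the parameters used in the experiments of Park et al. (2026), the previous last-iterate guarantee was a conditional $\mathcal O(k^{-0.1})$.
- We determine the worst-case condition number for smooth, Lipschitz and isotropic targets (Theorems 5.1 and 5.3). In particular, the GVI analogue of the Kannan–Lovász–Simonovits problem has a polynomial answer. The worst relaxation time over isotropic targets is $n^{5/2}$ up to logarithms, whereas for Langevin diffusion it is $\mathcal O(\log n)$.

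## 2 PRELIMINARIES

Prior work is discussed in Appendix A. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c$ denotes a positive universal constant. On matrices, $\|\cdot\|$ is the operator norm. Throughout, $Z\sim N(0,I)$.

**Assumption 2.1.** *The potential $V:\mathbb R^n\to\mathbb R$ is convex, $\int e^{-V}<\infty$, and $|V(x)|\le a\exp(a|x|^b)$ for some $a>0$ and $b\in(0,2)$.*

This is the setting of Park et al. (2026), and we assume it everywhere. The Hessian $\nabla^2V$ is a positive semidefinite matrix-valued measure. By convexity, $\nabla V$ and the mass of $\nabla^2V$ on balls obey growth bounds of the same form. This justifies the Gaussian integrations by parts below.

We lift $\mu=N(m,\Sigma)$ to $\theta=(m,C)$ with $CC^\top=\Sigma$, and put $\|\theta\|^2=|m|^2+\|C\|_F^2$. Up to a constant, $\mathcal F(\mu)$ equals

$$\Phi(\theta)=U(\theta)-\log|\det C|,\qquad U(\theta)=\mathbb E\,V(m+CZ).$$

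The function $U$ is finite and convex on $\mathbb R^n\times\mathbb R^{n\times n}$. It is $C^\infty$ wherever $C$ is invertible, and there

$$\nabla\Phi=(\mathbb E_\mu\nabla V,\ SC),\qquad S=H-\Sigma^{-1},\qquad H=\mathbb E_\mu\nabla^2V .$$

We write $D(\theta,\theta')=\Phi(\theta)-\Phi(\theta')-\langle\nabla\Phi(\theta'),\theta-\theta'\rangle$.

Call $\theta,\theta'$ *aligned* if $C'=TC$ with $T$ symmetric positive definite. Given $\theta$, every Gaussian has a lift aligned with it. We have $W_2(\mu,\mu')\le\|\theta-\theta'\|$, with equality for aligned lifts (Bhatia et al., 2019). The segment between aligned lifts is a geodesic, and $\Phi$ is convex along it.

Since $V$ grows at least linearly, the sublevel sets of $\mathcal F$ are compact. A minimizer $\mu_\star=N(m_\star,\Sigma_\star)$ therefore exists, and it is unique by Lemma 3.2. It is characterized by

$$\mathbb E_{\mu_\star}\nabla V=0,\qquad \mathbb E_{\mu_\star}\nabla^2V=\Sigma_\star^{-1}.\tag{1}$$

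For any lift $\theta_\star$ of $\mu_\star$, we set

$$\Delta(\mu)=\mathcal F(\mu)-\mathcal F(\mu_\star),\qquad \sigma^2=\|\Sigma_\star\|,\qquad L_\star=\|\nabla^2U(\theta_\star)\|+\|\Sigma_\star^{-1}\|.$$

## 3 RELAXATION TIME & THE PROFILE OBJECTIVE

The following quantity replaces the inverse strong convexity parameter.

**Definition 3.1** (Relaxation time)**.** *Let*

$$\rho^2=\sup\{W_2^2(\mu,\mu_\star)/\Delta(\mu):0<\Delta(\mu)\le1\}.$$

The gradient flow satisfies $\frac{d}{dt}W_2^2(\mu_t,\mu_\star)\le-2\Delta(\mu_t)$. Hence its distance to $\mu_\star$ decays at least as fast as $e^{-t/\rho^2}$ once $\Delta\le1$. Expanding $\mathcal F$ along geodesics from $\mu_\star$ gives

$$2\rho^{-2}\,\mathrm{Id}\preceq \operatorname{Hess}\mathcal F(\mu_\star)\preceq L_\star\,\mathrm{Id}.\tag{2}$$

We bound $\rho$ through the *profile objective* $P(m)=\min_\Sigma\mathcal F(N(m,\Sigma))$. On the cone $C\succ0$, the function $\Phi(m,\cdot)$ has compact sublevel sets and a positive definite Hessian. So the minimizer $\Sigma(m)$ is unique and smooth in $m$, and it satisfies $H=\Sigma(m)^{-1}$. With $C=\Sigma(m)^{1/2}$, define

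$$\chi(m)=\max_{X=X^\top,\ \|X\|_F=1}\ \frac{d^2}{ds^2}\Big|_{s=0}U\big(m,C(I+sX)\big).$$

This is an affine-invariant smoothness constant for the covariance alone. Let $\bar\chi<\infty$ be its maximum over the compact set $\{P\le\min P+1\}$.

### 3.1 Properties of the objective

An upper bound on curvature in the covariance gives a lower bound on curvature in the mean. The proofs for this section are in Appendix B.

**Lemma 3.2.** *For every $m\in\mathbb R^n$,*

$$\frac{1}{1+\chi(m)}\,\Sigma(m)^{-1}\preceq\nabla^2P(m)\preceq\Sigma(m)^{-1}.$$

**Theorem 3.3.** *We have $\rho^2\le27(1+\bar\chi)\sigma^2$. Every $\mu=N(m,\Sigma)$, with $W=W_2(\mu,\mu_\star)$, satisfies*

$$\Delta(\mu)\ge\min\{W^2/\rho^2,\ W/\rho\}.\tag{3}$$

*Moreover,*

$$\Delta(\mu)\le1\quad\Longrightarrow\quad \tfrac1{49}\Sigma_\star\preceq\Sigma\preceq10\,\Sigma_\star.\tag{4}$$

The constant $\chi$ can be bounded using only first derivatives of $V$.

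**Proposition 3.4.** *Let $\mu=N(m,\Sigma(m))$ and $J=\operatorname{tr}\big(\Sigma(m)\operatorname{Cov}_\mu(\nabla V)\big)$. Then $J\ge n$ and*

$$\chi(m)\le1+\min\big\{\sqrt{6J},\ 8\sqrt n\log(16J)\big\}.$$

**Example 3.5.** Let $\varphi$ be the standard normal density on $\mathbb R$, and consider the asymmetric Laplace potential

$$v_\tau(x)=\frac{(x+\tau)_+-\mathbb P(Z>-\tau)\,x}{\varphi(\tau)}.$$

By (1), $\mu_\star=N(0,1)$. The Hessian of $\Phi$ there is the form $(a,X)\mapsto(a-\tau X)^2+X^2$. Thus $\chi(0)=\tau^2$ and $P''(0)=1/(1+\tau^2)$, so the lower bound in Lemma 3.2 is attained.

We also need the co-coercivity inequality of Park et al. (2026, Proposition F.9) with explicit constants.

**Proposition 3.6.** *Let $\mathcal K$ be a compact set of lifts on which all singular values of $C$ are at least $\varsigma>0$. There is $L<\infty$ such that $\|S\|\le L$ on $\mathcal K$ and*

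$$\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|^2\le2L\,D(\theta,\theta')\quad\text{for all aligned }\theta,\theta'\in\mathcal K.\tag{5}$$

*One may take $L=\beta+\varsigma^{-2}$ if $V$ is $\beta$-smooth, and $L=6G/\varsigma+\varsigma^{-2}$ if $V$ is $G$-Lipschitz.*

## 4 CONVERGENCE ANALYSIS OF BWAdaGVI

Algorithm 1 is Algorithm 2 of Park et al. (2026) in lifted coordinates. Their un-projected parallel transport is the identity in these coordinates.

> **Algorithm 1** (BWAdaGVI)
>
> **Input:** $\theta_0$, $\delta\in(0,1)$, $0<s_0\le(1-\delta)/\|S_0\|$, sequences $\{A_k\}$ and $\{B_k\}$, and $A_{-1}=0$.
>
> For $k=0,1,\dots$, with $g_k=\nabla\Phi(\theta_k)$, set
>
> $$\theta_{k+1}=\theta_k-s_kg_k,\qquad L_{k+1}=\frac{\|g_{k+1}-g_k\|^2}{2D(\theta_k,\theta_{k+1})},$$
>
> $$r_k^s=\min\Big\{\frac{A_{k-1}+1}{A_k},\frac{A_k}{B_{k+1}+1}\Big\},\qquad r_k^L=\Big(\frac{A_k}{B_k}+\frac{B_{k+1}+1}{A_k}\Big)^{-1},$$
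>
> $$s_{k+1}=\min\Big\{r_k^ss_k,\ \frac{r_k^L}{L_{k+1}},\ \frac{1-\delta}{\|S_{k+1}\|}\Big\}.$$

We use the conventions $0/0=0$ and $1/0=\infty$, and we stop if $g_k=0$. Consecutive iterates are aligned, because $C_{k+1}=(I-s_kS_k)C_k$ and $I-s_kS_k\succeq\delta I$.

We take $A_k,B_k$ positive and nondecreasing, with

$$A_{k+1}\le A_k+1,\qquad B_{k+1}+1\le A_k,\qquad r_k^L\ge r>0\qquad(k\ge0).\tag{6}$$

This covers both choices made by Park et al. (2026) for nonnegative curvature:

$$B_k=\alpha(k+1)\ \text{ with }\alpha\in(0,1],\quad\text{or}\quad B_k=2(k+2)^{0.1};\qquad A_k=B_k+2.\tag{7}$$

Write $W_k=W_2(\mu_k,\mu_\star)$ and $\Delta_k=\Delta(\mu_k)$, and define

$$E_k=s_kA_{k-1}\Delta_k+\tfrac12(B_k+1)s_k^2\|g_k\|^2+\tfrac12W_k^2,\qquad R^2=2E_0 .$$

**Theorem 4.1.** *Under Assumption 2.1 and (6), the following hold.*

*(i) The iterates and all lifts of $\mu_\star$ lie in a set $\mathcal K$ as in Proposition 3.6. In particular, $\inf_k\lambda_{\min}(\Sigma_k)>0$. With the corresponding $L$,*

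$$s_k\ge\underline s:=\min\{s_0/A_0,\ r/L,\ (1-\delta)/L\}.$$

*(ii) Let $q_k=\underline s\big/\big(\rho\max\{\rho,\sqrt{2E_{k-1}}\}\big)$. For all $k\ge1$,*

$$E_{k+1}\le\big(1-2^{-9}q_k\min\{1,q_kA_k\}\big)E_k.\tag{8}$$

*Moreover, $W_k^2\le2E_k$ and $\Delta_k\le4LE_k$, so both converge linearly.*

*(iii) If $A_k\to\infty$ and $\prod_kr_k^s=\infty$, then*

$$\limsup_{k\to\infty}E_k^{1/k}\le1-\frac{\min\{r,1-\delta\}}{2^{10}\,L_\star\rho^2}.$$

The hypotheses of (iii) hold for every choice in (7) except $\alpha=1$. The eventual rate is then governed by $L_\star\rho^2$, regardless of the initialization.

### 4.1 Steps of the proof

The first step is a re-indexed form of the Lyapunov analysis of Suh & Ma (2025) and Park et al. (2026). The proofs for this section are in Appendix C.

**Proposition 4.2.** *Let $\Omega_k=s_k(A_{k-1}+1)$. For all $k\ge0$,*

$$E_k-E_{k+1}\ge(\Omega_k-s_{k+1}A_k)\Delta_k+\tfrac14A_ks_{k+1}^2\|g_k\|^2\ge0.$$

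Hence $W_k\le R$. Since $U$ is finite and convex, it has a finite Lipschitz constant $M$ on an open ball containing all lifts of $\{W_2(\cdot,\mu_\star)\le R\}$.

The next lemma removes the eigenvalue assumption. It shows that the cap $(1-\delta)/\|S_k\|$, which keeps each step well defined, also prevents gradual degeneration.

**Lemma 4.3.** *The smallest singular value $\varsigma_k$ of $C_k$ satisfies*

$$\varsigma_k\ge\min\{\varsigma_0,\ \delta/(4M)\}.$$

*If $V$ is $G$-Lipschitz, one may take $M=G$. If $V$ is $\beta$-smooth, one may replace $4M$ by $2\sqrt\beta$.*

Finally, (3) lets us compare the decrease in Proposition 4.2 with $E_k$ itself, which gives (8).

## 5 APPLICATIONS

### 5.1 Explicit rates

Poisson regression and log-link Gamma regression have potentials of the form

$$V(x)=V_{\rm quad}(x)+\sum_ic_i\exp(u_i^\top x),\qquad c_i\ge0,\tag{9}$$

where $V_{\rm quad}$ is a convex polynomial of degree at most two. For these, let $\omega=\max_iu_i^\top\Sigma_\star u_i$. A target is *isotropic* if it has mean zero and identity covariance.

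**Theorem 5.1.** *The following bounds hold, where $\ell=\log(e+nG)$.*

| Potential | $\rho^2\lesssim$ | $L_\star\lesssim$ | $L_\star\rho^2\lesssim$ |
|---|---|---|---|
| (a) $\beta$-smooth | $\beta\sigma^4$ | $\beta$ | $(\beta\sigma^2)^2$ |
| (b) $G$-Lipschitz | $G\sigma^3$ | $G^2$ | $(G\sigma)^3$ |
| (c) $G$-Lipschitz, $\pi$ isotropic | $n^{5/2}\ell$ | $n^2\ell^2$ | $n^{9/2}\ell^3$ |
| (d) of the form (9) | $(1+\omega)\sigma^2$ | $(1+\omega)/\lambda_{\min}(\Sigma_\star)$ | $(1+\omega)^2\operatorname{cond}(\Sigma_\star)$ |

By Theorem 4.1(iii), the last column bounds the eventual number of iterations per digit of accuracy, up to a factor depending on $r$ and $\delta$. In row (c), the Lipschitz constant enters only through its logarithm. Rows (a) and (b) also give non-asymptotic bounds with no explicit dependence on the dimension.

**Corollary 5.2.** *Take $B_k=\alpha(k+1)$ and $A_k=B_k+2$. Then $W_k\le\varepsilon$ after the following numbers of iterations, where the constants depend only on $\alpha$ and $\delta$.*

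*(a) If $V$ is $\beta$-smooth, $\Sigma_0\succeq\beta^{-1}I$ and $s_0\ge(1-\delta)/\beta$:*

$$\mathcal O\big((\beta\sigma^2)^{3/2}R/\sigma+(\beta\sigma^2)^2\log(e+\rho/\varepsilon)\big).$$

*(b) If $V$ is $G$-Lipschitz, $\Sigma_0\succeq G^{-2}I$ and $s_0\ge(1-\delta)/G^2$:*

$$\mathcal O\big((G\sigma)^{5/2}R/\sigma+(G\sigma)^3\log(e+\rho/\varepsilon)\big).$$

### 5.2 Sharpness

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\operatorname{Hess}\mathcal F(\mu_\star)$. In view of (2), the next theorem shows that rows (a) and (b) are sharp up to constants, and row (c) is sharp up to logarithms.

**Theorem 5.3.** *For every large $n$, each of the following is realized by a potential on $\mathbb R^n$ satisfying Assumption 2.1.*

*(a) $\sigma=1$, $\ \beta\lesssim\sqrt n$, $\ \lambda_-\lesssim n^{-1/2}$ and $\lambda_+\gtrsim\sqrt n$.*

*(b) $\sigma=1$, $\ G\lesssim\sqrt n$, $\ \lambda_-\lesssim n^{-1/2}$ and $\lambda_+\gtrsim n$.*

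*(c) $\pi$ is isotropic, $\ G\lesssim n^2$, $\ \lambda_-\lesssim n^{-5/2}\log n$ and $\lambda_+\gtrsim n^2$.*

Gradient descent with constant step $s$ has Jacobian $\mathrm{Id}-s\operatorname{Hess}\mathcal F(\mu_\star)$ at the optimum. Its spectral radius is at least $1-2\lambda_-/\lambda_+$ for every $s$. So no tuning of a constant step improves these worst-case exponents.

On the full Wasserstein space, the counterpart of $\lambda_-$ is the spectral gap of Langevin diffusion. For isotropic log-concave targets, that gap is at least $c/\log n$ (Klartag, 2023). Restricting the flow to Gaussians can therefore slow it by a factor of nearly $n^{5/2}$. The proofs for this section are in Appendix D.

## 6 CONCLUSION

Log-concavity and mild growth suffice for linear convergence of GVI, and BWAdaGVI attains it without any assumption on its iterates. The worst-case condition numbers are $(\beta\sigma^2)^2$, $(G\sigma)^3$ and, up to logarithms, $n^{9/2}$.

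Three limitations remain. The analysis uses exact Gaussian expectations. The iteration bounds from rows (c) and (d) are asymptotic, although the bounds on $\rho$ are not. The lower bounds concern the Bures–Wasserstein Hessian, so they do not exclude faster accelerated or preconditioned methods.

# APPENDIX

## A PRIOR WORK AND MOTIVATION

**Global guarantees.** Lambert et al. (2022) and Diao et al. (2023) prove linear rates under strong convexity and sublinear rates under convexity. Park et al. (2026) remove global smoothness, and verify their eigenvalue assumption in special cases. J. R. Park, Jang & Chen (2026) study acceleration and point-query complexity. We know of no earlier global linear rate for GVI under log-concavity and growth alone.

**Local rates.** The closest work is Lai & Chen (2026), on Fisher–Rao methods for smooth, strongly log-concave targets with condition number $\kappa$. They bound the Hessian at the optimum by completing a square, which is the case $m=m_\star$ of the argument for Lemma 3.2. They obtain the sharp local relaxation time

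$$\min\big\{\sqrt\kappa,\ \log(e\kappa)+\sqrt{n\log(e\kappa)}\big\}.$$

The $\sqrt n$ effect in Proposition 3.4 and Appendix D.3 is thus already present in their setting. Our additions are the global inequality obtained from the whole profile, the treatment of nonsmooth potentials without strong convexity, the isotropic exponents, and the linear rate of the adaptive method.

**Borrowed tools.** The conditions (1) appear in Opper & Archambeau (2009). Convexity and smoothness in a covariance factor are studied by Challis & Barber (2013) and Domke (2020). The matrix $\nabla^2P(m_\star)^{-1}$ is the linear response covariance of Giordano et al. (2018). Our Hessian bound for Lipschitz potentials follows the idea of randomized smoothing (Duchi et al., 2012). Deriving linear rates from quadratic growth is classical; see Necoara et al. (2019). The isotropic question is modelled on Kannan et al. (1995), and Appendix D.1 uses variants of standard level-set estimates (Lovász & Vempala, 2007).

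## B DEFERRED PROOFS FOR SECTION 3

Replacing $V$ by $z\mapsto V(m+Cz)$ preserves $\Delta$, $\chi$ and $J$, and turns $N(m,CC^\top)$ into $N(0,I)$. We call this *whitening*. We also use

$$x-1-\log x=\int_1^x\frac{u-1}{u}\,du\ \ge\ \frac{(x-1)^2}{2\max\{1,x\}}\qquad(x>0).\tag{10}$$

### B.1 Proof of Lemma 3.2

Whiten at $N(m,\Sigma(m))$, and let $Q(a,X)$ be the Hessian form of $U$ at $(0,I)$. It is positive semidefinite. We have $Q(a,0)=|a|^2$ because $H=I$, and $Q(0,X)\le\chi\|X\|_F^2$ for symmetric $X$.

The Hessian of a partial minimum is a Schur complement, so

$$a^\top\nabla^2P\,a=\min_{X=X^\top}\big\{Q(a,X)+\|X\|_F^2\big\}.$$

Taking $X=0$ gives the upper bound. For the lower bound, the triangle inequality for the seminorm $\sqrt Q$ and Cauchy–Schwarz give

$$|a|\le\sqrt{Q(a,X)}+\sqrt\chi\,\|X\|_F\le\sqrt{1+\chi}\,\sqrt{Q(a,X)+\|X\|_F^2}.\qquad\square$$

### B.2 Proof of Theorem 3.3

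Write $\mu$ as the law of $m_\star+\Sigma_\star^{1/2}(a+TZ)$ with $T\succ0$. Suppose first that $\Delta=\Delta(\mu)\le1$.

*Covariance.* After whitening at $\mu_\star$, (1) says $\nabla U(0,I)=(0,I)$. Convexity of $U$ then gives

$$\Delta\ge\operatorname{tr}(T-I-\log T).$$

The function $x-1-\log x$ exceeds $1$ at $x=1/7$ and at $x=\sqrt{10}$. So the spectrum of $T$ lies between these values, which proves (4). By (10), $\|T-I\|_F^2\le7\Delta$.

*Mean.* Since $P$ is convex, every $m'$ on the segment $[m_\star,m]$ has $P(m')\le\min P+1$. Thus (4) gives $\Sigma(m')\preceq10\Sigma_\star$. Integrating Lemma 3.2 along the segment yields

$$\Delta\ge P(m)-P(m_\star)\ge\frac{|a|^2}{20(1+\bar\chi)}.$$

Coupling the two Gaussians through $Z$, we obtain

$$W^2\le\sigma^2\big(|a|^2+\|T-I\|_F^2\big)\le27(1+\bar\chi)\sigma^2\Delta .$$

This bounds $\rho$, and (3) holds by definition when $\Delta\le1$. If $\Delta>1$, move from $\mu_\star$ a fraction $1/\Delta$ of the way along the geodesic to $\mu$. By convexity the gap there is at most $1$, so $W/\Delta\le\rho$. $\square$

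### B.3 Proof of Proposition 3.4

Whiten at $\mu$. Let $M_j=\mathbb E\nabla^jV(Z)$, with derivatives taken as distributions, so that $M_2=I$. Fix a symmetric $X$ with $\|X\|_F=1$. Apply the heat equation $\partial_\Sigma\mathbb EV=\frac12\mathbb E\nabla^2V$ twice along $\Sigma_s=(I+sX)^2$ to get

$$Q(0,X)=1+\langle M_4,X\otimes X\rangle.\tag{11}$$

The Hermite expansion of $\nabla V$ gives

$$J=\sum_{j\ge1}\frac{\|M_{j+1}\|_F^2}{j!}\ge n+\frac{\|M_4\|_F^2}{6}.$$

This proves $J\ge n$ and the first bound.

For the second bound, put $f(z)=z^\top Xz-\operatorname{tr}X$. Let $\gamma$ be the Gaussian density and $|X|=(X^2)^{1/2}$. The positive measure $\nu=\gamma\,\langle|X|,\nabla^2V\rangle$ has mass $w=\operatorname{tr}|X|\in[1,\sqrt n]$. Two integrations by parts give

$$\langle M_4,X\otimes X\rangle=\int f\,\gamma\,\langle X,\nabla^2V\rangle\le\int|f|\,d\nu .$$

Let $\psi=\cosh(f/16)$, so that $|\nabla\psi|\le\psi|Xz|/8$. Diagonalizing $X$ shows that $\mathbb E|XZ|^4\le3$, and that $\mathbb Ee^{sf}\le e^{2s^2}$ for $|s|\le1/4$. Hence $\mathbb E\psi^4\le\mathbb E\cosh(f/4)\le e^{1/8}$. Integration by parts and Hölder's inequality now give

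$$\int\psi\,d\nu=\mathbb E\big\langle\nabla V-\mathbb E\nabla V,\ |X|(\psi Z-\nabla\psi)\big\rangle\le\tfrac98\,3^{1/4}e^{1/32}\sqrt J\le2\sqrt J .$$

Since $e^{|f|/16}\le2\psi$, Jensen's inequality for $\nu/w$ yields

$$\int|f|\,d\nu\le16w\log(4\sqrt J/w)\le8\sqrt n\log(16J).\qquad\square$$

### B.4 Proof of Proposition 3.6

Split $D=D_U+D_{\rm ent}$ into its potential and entropy parts.

*Potential.* Let $L_U$ bound $\|\nabla^2U\|$ on the $\varsigma/2$-neighborhood of $\mathcal K$, and also satisfy $L_U\ge4\max_{\mathcal K}\|\nabla U\|/\varsigma$. The function $D_U(\cdot,\theta')$ is nonnegative everywhere. A gradient step of size $1/L_U$ on this function, started at $\theta$, stays in the neighborhood. Therefore

$$0\le D_U(\theta,\theta')-\frac{\|\nabla U(\theta)-\nabla U(\theta')\|^2}{2L_U}.$$

*Entropy.* Write $C=TC'$, and let $(t_i,e_i)$ be the eigenpairs of $T$. Since $\Sigma'^{-1}=T\Sigma^{-1}T$, we have $e_i^\top\Sigma^{-1}e_i\le\varsigma^{-2}\max\{1,t_i\}^{-2}$. By (10),

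$$\|C'^{-\top}-C^{-\top}\|_F^2=\sum_i(t_i-1)^2e_i^\top\Sigma^{-1}e_i\le\frac2{\varsigma^2}\sum_i(t_i-1-\log t_i)=\frac{2D_{\rm ent}(\theta,\theta')}{\varsigma^2}.$$

Cauchy–Schwarz combines the two estimates into (5) with $L=L_U+\varsigma^{-2}$. Also $\|S\|\le L$, because $H$ is a diagonal block of $\nabla^2U$.

*Explicit constants.* If $V$ is $\beta$-smooth, then $U$ is $\beta$-smooth everywhere. No neighborhood restriction is needed, and $L_U=\beta$ works.

For the Lipschitz case, fix a unit direction $(a,Y)$ at a point where $\|C^{-1}\|\le1/\varsigma$. Put $v=a+YZ$ and $\xi=C^{-1}v$. Integrating $\mathbb E[v^\top\nabla^2V\,v]$ by parts gives

$$\nabla^2U[(a,Y),(a,Y)]=\mathbb E\langle\nabla V(m+CZ),\Psi\rangle,\qquad\Psi=(\langle\xi,Z\rangle-\operatorname{div}\xi)\,v-Y\xi.\tag{12}$$

Here $\|v\|_{L^2}=1$, $\|Y\xi\|_{L^2}\le1/\varsigma$ and $\|\langle\xi,Z\rangle-\operatorname{div}\xi\|_{L^2}\le\sqrt2/\varsigma$. Thus $\|\nabla^2U\|\le3G/\varsigma$ at that point. Since $U$ is $G$-Lipschitz, $L_U=6G/\varsigma$ works. $\square$

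## C DEFERRED PROOFS FOR SECTION 4

The conditions on the parameters imply $r_k^L\le1$, $r_0^s=1/A_0\le1$, and $1\le r_k^s\le2$ for $k\ge1$. In particular,

$$s_{k+1}\le2s_k,\qquad s_{k+1}L_{k+1}\le1.\tag{13}$$

### C.1 Proof of Proposition 4.2

Abbreviate $s=s_k$, $s'=s_{k+1}$, $g=g_k$, $g'=g_{k+1}$, $A=A_k$, $B=B_k$ and $\tilde B=B_{k+1}+1$. Put $D=D(\theta_k,\theta_{k+1})$ and $h=1/L_{k+1}$.

Convexity along the segment from $\theta_k$ to the aligned lift of $\mu_\star$ gives

$$\Delta_k\le\|g\|W_k,\qquad W_{k+1}^2\le W_k^2-2s\Delta_k+s^2\|g\|^2.\tag{14}$$

By the definition of $D$, we have $\Delta_{k+1}=\Delta_k-s\langle g,g'\rangle-D$. Substituting both into $E_{k+1}$ yields

$$E_k-E_{k+1}\ge(\Omega_k-s'A)\Delta_k+\tfrac12As'\,\Xi,$$

where

$$\Xi=\frac{Bs^2}{As'}\|g\|^2+2s\langle g,g'\rangle+2D-\frac{\tilde Bs'}A\|g'\|^2 .$$

The step rule gives $\Omega_k\ge s'A$. It remains to show that $\Xi\ge s'\|g\|^2/2$.

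- Suppose $h\ge s$. Then $2D\ge s\|g'-g\|^2$. Since $\tilde Bs'\le As$, we get $\Xi\ge s\|g\|^2$.
- Suppose $h<s$. We have $2D=h\|g'-g\|^2$ and $h-\tilde Bs'/A\ge As'/B$. By the AM–GM inequality,
$$\Xi\ge h\|g\|^2+\frac{Bs^2}{As'}\|g\|^2+\frac{As'}B\|g'\|^2-2(s-h)\|g\|\|g'\|\ge h\|g\|^2 .$$

In both cases (13) finishes the proof. $\square$

### C.2 Proof of Lemma 4.3

We always have $\varsigma_{k+1}\ge\delta\varsigma_k$. We claim that

$$\|H_k\|\le\frac1{4\varsigma_k^2}\quad\Longrightarrow\quad\varsigma_{k+1}\ge\varsigma_k.\tag{15}$$

Drop the index $k$. The hypothesis gives $\|S\|\ge3/(4\varsigma^2)$, so the cap forces $u:=s/\varsigma^2\le2$. With $N=I+s\Sigma^{-1}\succeq I$, we can factor the update as

$$C_{k+1}=(I-sHN^{-1})(C+sC^{-\top}).$$

The singular values of the first factor are at least $1-u/4$. Those of the second have the form $x+s/x$ with $x\ge\varsigma$. They are at least $\varsigma(1+u/2)$, because $x+s/(2x)$ is increasing on $[\varsigma,\infty)$. Since $(1-u/4)(1+u/2)\ge1$ on $[0,2]$, the claim follows.

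Now $\|H_kC_k\|_F\le M$ gives $\|H_k\|\le M/\varsigma_k$. So (15) applies whenever $\varsigma_k\le1/(4M)$. In the smooth case it applies whenever $\varsigma_k\le1/(2\sqrt\beta)$. Induction completes the proof. $\square$

### C.3 Proof of Theorem 4.1

**(i)** Let $\mathcal K$ consist of the lifts of Gaussians within distance $R$ of $\mu_\star$ that obey the bound of Lemma 4.3. This set is compact and contains the iterates. It also contains the lifts of $\mu_\star$, because (1) gives $\|C_\star^{-1}\|=\|H_\star C_\star\|\le M$, and $\Sigma_\star^{-1}\preceq\beta I$ in the smooth case.

Proposition 3.6 now gives

$$L_{k+1}\le L,\qquad\|g_k\|^2\le2L\Delta_k,\qquad\|S_k\|\le L.\tag{16}$$

The bound $s_k\ge\underline s$ follows by induction.

**(ii)** Fix $k\ge1$, and put $q=q_k$ and $\lambda=q/\underline s$. For $j\in\{k-1,k\}$ we have $W_j^2\le2E_{k-1}$. Hence (3) and (14) give

$$\Delta_j\ge\lambda W_j^2,\qquad\|g_j\|\ge\lambda W_j,\qquad\|g_j\|^2\ge\lambda\Delta_j.\tag{17}$$

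We first bound the step from above. Convexity along the previous step gives

$$D(\theta_{k-1},\theta_k)\le s_{k-1}\|g_{k-1}\|\|g_k-g_{k-1}\|.$$

By the definition of $L_k$, this implies $\|g_k-g_{k-1}\|\le2L_ks_{k-1}\|g_{k-1}\|$. Since consecutive iterates are aligned,

$$s_{k-1}\|g_{k-1}\|=W_2(\mu_{k-1},\mu_k)\le W_{k-1}+W_k\le\frac{2+2L_ks_{k-1}}{\lambda}\|g_{k-1}\|.$$

Thus $\lambda\le2/s_{k-1}+2L_k\le6/s_k$ by (13). Together with (16), (17) and $\underline s\le1/L$, this gives

$$q\le\frac{s_k\|g_k\|^2}{\Delta_k}\le\frac{16}{q}.\tag{18}$$

Let $\Theta=\max\{\Delta_k,\ s_k\|g_k\|^2\}$. By (18), both quantities in this maximum are at least $q\Theta/16$. We now apply Proposition 4.2.

- If $s_{k+1}A_k\le\Omega_k/2$, the decrease is at least $\Omega_k\Delta_k/2$.
- Otherwise $s_{k+1}\ge s_k/2$, because $\Omega_k\ge s_kA_k$. The decrease is then at least $\Omega_ks_k\|g_k\|^2/16$.

In both cases $E_k-E_{k+1}\ge2^{-8}q\,\Omega_k\Theta$. On the other hand, $B_k+1\le A_{k-1}$ and $\lambda\Omega_k\ge qA_k$, so

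$$E_k\le\Big(\frac32\Omega_k+\frac1{2\lambda}\Big)\Theta\le\frac{2\,\Omega_k\Theta}{\min\{1,qA_k\}}.$$

This proves (8). Since $q_k$ and $A_k$ are nondecreasing, the convergence is linear. Finally, (14) and (16) give $\Delta_k\le2LW_k^2\le4LE_k$.

**(iii)** By (ii), the iterates approach the compact set of lifts of $\mu_\star$, on which $\|\nabla^2U\|$ is constant. The distance between the two points of each aligned pair used in (16) tends to zero. So does the length of the auxiliary gradient step in Appendix B.4. For large $k$, that proof therefore works with $L_U=2\|\nabla^2U(\theta_\star)\|$ and $\varsigma^{-2}=2\|\Sigma_\star^{-1}\|$. Hence (16) eventually holds with $L=2L_\star$.

Put $s_\star=\min\{r,1-\delta\}/(2L_\star)$. For large $k$ we have $s_{k+1}\ge\min\{r_k^ss_k,s_\star\}$. Since $\prod_k r_k^s=\infty$, eventually $s_k\ge s_\star$. The proof of (ii) then applies with $q=s_\star/\rho^2$, and eventually $qA_k\ge1$. $\square$

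## D DEFERRED PROOFS FOR SECTION 5

We use two standard moment inequalities.

- *Borell's lemma* (Borell, 1974): under a log-concave probability measure, every linear function $f$ satisfies $\|f\|_{L^2}\lesssim\|f\|_{L^1}$.
- *Gaussian hypercontractivity*: a polynomial $f$ of degree at most $j$ in $Z$ satisfies $\|f\|_{L^p}\le p^{j/2}\|f\|_{L^2}$ for $p\ge2$.

For both $\mu=\pi$ and $\mu=\mu_\star$, integration by parts gives, for every $x_0$,

$$\mathbb E_\mu\langle\nabla V(x),x-x_0\rangle=n,\qquad\text{and hence}\qquad\mathbb E_\mu V\le\min V+n.\tag{19}$$

### D.1 Proof of Theorem 5.1

By (4), $\Sigma(m)\preceq10\Sigma_\star$ on the set that defines $\bar\chi$. In each case we bound $\bar\chi$ and apply Theorem 3.3.

**(a)** Since $\|\nabla^2U\|\le\beta$, we have $\bar\chi\le10\beta\sigma^2$. By (1), $\Sigma_\star^{-1}\preceq\beta I$. So $\beta\sigma^2\ge1$ and $L_\star\le2\beta$.

**(b)** Here $n\le J\le10G^2\sigma^2$, so Proposition 3.4 gives $1+\bar\chi\lesssim G\sigma$. Also $\|C_\star^{-1}\|=\|H_\star C_\star\|\le G$. Then (12) gives $L_\star\le4G^2$.

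**(c)** Normalize $\min V=0$.

*Relaxation time.* We first show that $|x|\le8(n+V(x))$ for every $x\ne0$. Let $u=x/|x|$ and $t=1/(2n+2V(x))$. By Chebyshev's inequality, the half-space $\mathcal H=\{y:\langle u,y\rangle\ge-2\}$ has $\pi(\mathcal H)\ge3/4$. Convexity and $V\ge0$ give

$$\pi\big((1-t)\mathcal H+tx\big)\ge(1-t)^ne^{-tV(x)}\pi(\mathcal H)\ge\tfrac12\cdot\tfrac34 .$$

On this set $\langle u,y\rangle\ge t|x|-2$. Chebyshev's inequality therefore forces $t|x|\le4$, as claimed.

By (19), it follows that $\sigma\lesssim\mathbb E_{\mu_\star}|x|\le16n$. Proposition 3.4 gives $1+\bar\chi\lesssim\sqrt n\,\ell$, so $\rho^2\lesssim n^{5/2}\ell$.

*Smoothness.* For a unit vector $u$, Borell's lemma and centering give $\mathbb E_\pi\langle u,x\rangle_+\ge c$. By Cauchy–Schwarz, the half-space $\{\langle u,x\rangle>0\}$ has mass at least $c^2$. Its barycenter $x_u$ under $\pi$ satisfies $\langle u,x_u\rangle\ge c$. By Jensen's inequality and (19), it also satisfies $V(x_u)\le n/c^2$.

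Take $u$ in the direction of $\nabla V(x)$. Convexity gives

$$c\,|\nabla V(x)|\le\langle\nabla V(x),x_u\rangle\le n/c^2+\langle\nabla V(x),x\rangle.$$

Thus $\mathbb E_{\mu_\star}|\nabla V|\lesssim n$ by (19). Let $p=2\ell$, with conjugate exponent $p'$. Interpolating with $|\nabla V|\le G$ gives $\|\nabla V\|_{L^{p'}(\mu_\star)}\lesssim n$.

Now $C_\star^{-\top}=\mathbb E[\nabla V\,Z^\top]$. Testing against unit vectors and using Hölder's inequality gives $\|C_\star^{-1}\|\lesssim n\sqrt\ell$. In (12), hypercontractivity gives $\|\Psi\|_{L^p}\lesssim\ell^{3/2}\|C_\star^{-1}\|$. A second use of Hölder's inequality yields $L_\star\lesssim n^2\ell^2$.

**(d)** Put $b_i=C^\top u_i$ and $w_i=c_i\exp(u_i^\top m+|b_i|^2/2)$. When $\Sigma=\Sigma(m)$, we have $\sum_iw_ib_ib_i^\top\preceq I$. For symmetric $X$ with $\|X\|_F=1$,

$$\langle M_4,X\otimes X\rangle=\sum_iw_i(b_i^\top Xb_i)^2\le\max_i|b_i|^2\sum_iw_i|Xb_i|^2\le\max_i|b_i|^2.$$

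By (11), $\bar\chi\le1+10\omega$.

At $\theta_\star$, the second derivative of $w_i$ in direction $(a,Y)$ is

$$w_i\big[(u_i^\top a+b_i^\top Y^\top u_i)^2+|Y^\top u_i|^2\big]\le(2+\omega)\,w_i\big[(u_i^\top a)^2+|Y^\top u_i|^2\big].$$

Summing over $i$ and adding the quadratic part gives $\|\nabla^2U(\theta_\star)\|\le(2+\omega)\|H_\star\|$. Since $H_\star=\Sigma_\star^{-1}$, the claim follows. $\square$

### D.2 Proof of Corollary 5.2

After $\rho\max\{\rho,R\}/(\alpha\underline s)$ iterations we have $q_kA_k\ge1$. Also $q_k\le4$ by (18). From then on, (8) divides any attained value $E$ of the Lyapunov function by four within $\mathcal O(\rho\max\{\rho,\sqrt E\}/\underline s)$ iterations. Summing over these stages gives a total of

$$\mathcal O\big(\underline s^{-1}[\rho R+\rho^2\log(e+\rho/\varepsilon)]\big).$$

By Lemma 4.3 and Proposition 3.6, $\underline s^{-1}$ is $\mathcal O(\beta)$ in case (a) and $\mathcal O(G^2)$ in case (b). Now substitute the bounds on $\rho$ from Theorem 5.1. $\square$

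### D.3 Proof of Theorem 5.3(a) and (b)

Let $d$ be large. For $(t,y)\in\mathbb R\times\mathbb R^d$ and $\epsilon\in[0,1]$, put

$$N(y)=\sqrt{1+|y|^2},\qquad w=\epsilon t+N(y)-\sqrt d,\qquad h(w)=\log(1+e^w).$$

With expectations under the standard Gaussian, define

$$V_0=b\,\big(h(w)-p\epsilon t\big),\qquad p=\mathbb Eh'(w),\qquad b=\frac{d}{\mathbb E[h'(w)|y|^2/N(y)]}.$$

Both $N(y)$ and $|y|^2/N(y)$ are within $1$ of $|y|$, and $\mathbb E(|y|-\sqrt d)^2\le2$. So $\mathbb Ew^2\lesssim1$. Uniformly in $\epsilon$, it follows that $p$, $1-p$ and $\mathbb Eh''(w)$ are all $\asymp1$, and that $b\asymp\sqrt d$. By the intermediate value theorem we can choose $\epsilon$ with $b\epsilon^2\,\mathbb Eh''(w)=1$. Then $\epsilon^2\asymp d^{-1/2}$.

The potential $V_0$ is convex, $2b$-Lipschitz and $2b$-smooth. It also satisfies

$$V_0=b\,(h(w)-pw)+bp\,(N(y)-\sqrt d)\ge c(|t|+|y|)-\mathcal O(d).\tag{20}$$

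Rotation invariance in $y$ and the choices of $p,b,\epsilon$ give $\mathbb E\nabla V_0=0$ and $\mathbb E\nabla^2V_0=I$. By (1), the optimal Gaussian is $N(0,I)$.

*A nearly flat direction.* Consider any Gaussian under which $y=\kappa Z$ is independent of the other coordinates, with $\kappa\ge1/4$. Let $\eta=\epsilon/\sqrt d$, and move along the curve

$$t\mapsto t+s,\qquad y\mapsto(\kappa-s\eta)Z.\tag{21}$$

At $s=0$ we have

$$|\dot w|=\eta\,\Big|\sqrt d-\frac{\kappa|Z|^2}{N(\kappa Z)}\Big|\le\eta\big(\big||Z|-\sqrt d\big|+4\big),\qquad 0\le\ddot w=\frac{\eta^2|Z|^2}{N(\kappa Z)^3}\le16\eta^2 .$$

Since $0\le h',h''\le1$, the second derivative of $\mathbb EV_0$ plus the entropy term is at most

$$b\,\mathbb E[\dot w^2+\ddot w]+d\eta^2/\kappa^2\lesssim d^{-1/2}.\tag{22}$$

The curve has speed at least $1$. Taking $\kappa=1$ gives $\lambda_-\lesssim d^{-1/2}$.

Finally, take $d=n-2$ and append one independent coordinate. For (a), give it the potential $\sqrt d\,x^2/2$, whose optimal variance is $d^{-1/2}$. For (b), give it the potential $\sqrt d\,|x|$, whose optimal variance is $\asymp1/d$. By (1), the curvature in its mean is the reciprocal of that variance. $\square$

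### D.4 Proof of Theorem 5.3(c)

We add terms that the optimal Gaussian hardly sees, but that change the covariance $\Lambda$ of $\pi$ drastically. At the optimum, the second derivative of $\mathcal F$ along a curve is affine invariant. After $\pi$ is made isotropic, a curve with mean velocity $a$ has squared speed at least $a^\top\Lambda^{-1}a$. Equality holds if its covariance is fixed.

**A separating statistic.** Let $v=v_1$ be the potential of Example 3.5. Its optimal Gaussian is $N(0,1)$, but the density proportional to $e^{-v}$ has mean

$$-1+\frac{\varphi(1)}{\mathbb P(Z>1)}-\frac{\varphi(1)}{\mathbb P(Z<1)}=0.237\ldots$$

Fix a constant $\vartheta>0$ so small that the density proportional to $e^{-v(z)-\vartheta z}$ has mean above $1/5$. For $z\in\mathbb R^d$, put

$$\Gamma(z)=\sum_i\big(z_i-\tfrac1{10}\big),\qquad \mathcal Z=\int e^{-\sum_iv(z_i)-\vartheta\Gamma(z)}\,dz .$$

Under the standard Gaussian, $\Gamma\sim N(-d/10,d)$. By the law of large numbers, for large $d$ the region $\{\Gamma\ge d/10\}$ contributes at least half of $\mathcal Z$.

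We will use the following comparison. Suppose $V=V_{\rm base}+\Pi$ with $\Pi\ge0$, and let $\mu_{\rm base}$ be optimal for $V_{\rm base}$. Its optimality gives

$$\Delta(\mu_{\rm base})+\mathbb E_{\mu_\star}\Pi\le\mathbb E_{\mu_{\rm base}}\Pi.\tag{23}$$

**The slow block.** Let $K=d/(100\sqrt{\log d})$, and define

$$V(t,y,z)=V_0(t,y)+\sum_iv(z_i)+\Pi,\qquad\Pi=\vartheta\,\big(K|t|+\Gamma(z)\big)_+ .$$

This potential is convex, and $\mu_{\rm base}=N(0,I)$. Gaussian tail bounds give

$$\mathbb E_{\mu_{\rm base}}\Pi\le\vartheta\,\mathbb E(K|t|-d/20)_++\vartheta\,\mathbb E(\Gamma+d/20)_+\le d^{-8}.$$

By (23) and (4), we get $\mathbb E_{\mu_\star}\Pi\le d^{-8}$ and $\frac1{10}I\preceq\Sigma_\star\preceq49I$. Since $\Pi$ is $\mathcal O(d)$-Lipschitz, Gaussian concentration gives $\|\Pi\|_{L^4(\mu_\star)}\lesssim d$. Hence

$$\|\Pi\|_{L^2(\mu_\star)}\le\|\Pi\|_{L^1(\mu_\star)}^{1/3}\|\Pi\|_{L^4(\mu_\star)}^{2/3}\lesssim d^{-2}.$$

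By uniqueness and rotation invariance, under $\mu_\star$ we have $y=\kappa Z$ independent of $(t,z)$, with $\kappa\ge1/4$. So we may use the curve (21). Along it, $\mathbb E\sum_iv(z_i)$ is constant. Differentiating the Gaussian density twice shows that the second derivative of $\mathbb E\Pi$ is at most

$$\sqrt2\,(\Sigma_\star^{-1})_{tt}\|\Pi\|_{L^2(\mu_\star)}\lesssim d^{-2}.$$

With (22), the second derivative of $\mathcal F$ along the curve is $\lesssim d^{-1/2}$.

Under $\pi$, the density of $t$ is proportional to

$$\int e^{-V_0(t,y)}\,dy\ \cdot\int e^{-\sum_iv(z_i)-\Pi}\,dz .$$

The logarithm of the first factor is $b\epsilon$-Lipschitz, and $b\epsilon\asymp d^{1/4}$ is at most $\vartheta K/2$ for large $d$. The second factor is at most $\mathcal Ze^{-\vartheta K|t|}$, as one sees by dropping the positive part in $\Pi$. Restricting to $\{\Gamma\ge0\}$ shows that it is at least half of this. Therefore $\Lambda_{tt}\lesssim K^{-2}$.

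In isotropic position, the curve has squared speed at least $(\Lambda^{-1})_{tt}\ge1/\Lambda_{tt}\gtrsim K^2$. Thus

$$\lambda_-\lesssim d^{-1/2}K^{-2}\asymp d^{-5/2}\log d .$$

**The fast block.** On $\mathbb R\times\mathbb R^d$, let

$$V(t,z)=\sum_iv(z_i)+\vartheta\max\{|t|,\Gamma(z)\}.$$

Take $V_{\rm base}=\sum_iv(z_i)+\vartheta|t|$. Then $0\le\Pi\le\vartheta\Gamma_+$, so $\mathbb E_{\mu_{\rm base}}\Pi\le1$. By (23) and (4), $(\Sigma_\star)_{tt}\lesssim1$.

The marginal $\int e^{-V(t,z)}dz$ is at most $\mathcal Z$ everywhere, and at least $\mathcal Z/2$ for $|t|\le d/10$. So the density of $t$ is at most $10/d$, which implies $\Lambda_{tt}\gtrsim d^2$. Shift the mean in the direction $a=\Lambda e_t$. By (1) and Cauchy–Schwarz, in isotropic position

$$\lambda_+\ge\frac{a^\top\Sigma_\star^{-1}a}{a^\top\Lambda^{-1}a}\ge\frac{\Lambda_{tt}}{(\Sigma_\star)_{tt}}\gtrsim d^2 .$$

**Assembly.** Both potentials are $\mathcal O(d)$-Lipschitz and have $V(0)\lesssim d$. By (20) and the linear growth of $v$, both satisfy $V(x)\ge c|x|-\mathcal O(d)$. So (19) gives $\mathbb E_\pi|x|\lesssim d$, and Borell's lemma gives $\|\Lambda\|\lesssim d^2$. In isotropic position, both potentials are therefore $\mathcal O(d^2)$-Lipschitz.

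Take $d=\lfloor(n-2)/3\rfloor$. Form the product of the two isotropic targets and $n-3d-2$ Laplace coordinates of unit variance. By (1), its optimal Gaussian is the product of the optimal Gaussians, so both eigenvalue bounds persist. $\square$
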